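# Small relaxations that approximate the 4-index bound for Multiple Allocation Hub Location on minor-free and doubling networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard tight formulation of the multiple allocation hub location problem has $\Theta(n^4)$ variables. Fix the cost factors, with a positive discount factor, and fix $\varepsilon>0$. Suppose that the unit routing costs are distances in an undirected graph that excludes a fixed minor, such as a planar graph, or in a space of fixed doubling dimension. We show that $n^{1+o(1)}\log\Phi$ variables and constraints then give a fraction $1-\varepsilon$ of the 4-index Linear Programming bound, where $\Phi$ is the spread of the distances. These constraints depend on the demands but not on the setup costs. If they must also be independent of the demands, $n^{2+o(1)}\log\Phi$ suffice. For demand-independent relaxations of polynomial size we prove a converse. On any class of graphs that excludes no minor, and for small $\varepsilon$, they need $\Omega(n^{3-\delta})$ variables for every $\delta>0$. The same holds for $\varepsilon=0$ in a Euclidean space whose dimension depends only on $\delta$.

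## 1. Introduction

Air, postal and freight systems consolidate traffic at hubs in order to carry it at a discount between them. In the uncapacitated multiple allocation hub location problem (MA-HLP), each activated hub incurs a setup cost, and each commodity follows its cheapest route through one or two activated hubs.

Formulations for this problem have long traded size against strength. The path formulations of Campbell [4] and Skorin-Kapov et al. [19] were reinforced by Hamacher et al. [12] and Marín et al. [15]. They give very tight Linear Programming (LP) bounds with $\Theta(n^4)$ variables. The flow formulation of Ernst and Krishnamoorthy [8] has $O(n^3)$ variables and a weaker bound. García et al. [11] and Contreras and Fernández [7] use only $O(n^2)$ variables. Benders decomposition [6] keeps the 4-index bound with few variables, but its inequalities come from an exponential family.

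Fernández and Zerega [9] sought both advantages at once. They proposed a formulation, $FZ$-$S$, with $O(n^2)$ variables and polynomially many supermodular inequalities, and stated that it always attains the 4-index bound. Remark 1 gives a six-node counterexample to that statement. Their question remains a natural one, especially since the networks that arise in applications are far from arbitrary.

In this paper we determine the classes of graphs on which a demand-independent relaxation of essentially 2-index size can come arbitrarily close to the 4-index bound. They are exactly the classes that exclude a minor. On these networks, and in fixed dimension, almost linear size is enough once the constraints may use the demands. Table 1 summarizes the results.

| Networks | Fraction of the 4-index bound | Constraints use the demands | Size | Source |
|---|---|---|---|---|
| All | $1$ | no | $O(n^4)$ | [12, 15] |
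| Fixed excluded minor | $1-\varepsilon$ | no | $n^{2+o(1)}\log\Phi$ | Theorem 1 |
| Fixed excluded minor | $1-\varepsilon$ | yes | $n^{1+o(1)}\log\Phi$ | Theorem 2 |
| Fixed doubling dimension | $1-\varepsilon$ | no | $O(n^2\log\Phi)$ | Theorem 1 |
| Fixed doubling dimension | $1-\varepsilon$ | yes | $O(n\log n\log\Phi)$ | Theorem 2 |
| Class with no excluded minor | fixed, above some $\rho_0<1$ | no | $\Omega(n^{3-\delta})$ | Theorem 3 |
| Euclidean, dimension depending on $\delta$ | $1$ | no | $\Omega(n^{3-\delta})$ | Theorem 3 |

*Table 1. Costs are symmetric and metric. The positive cost factors, $\varepsilon$ and $\delta$ are fixed.*

The construction starts from one observation: the Benders inequalities of all commodities come from a single set of node potentials. One dynamic program therefore separates them all, and each commodity changes only a logarithmic part of it.

Several tools are borrowed. Turning a separation algorithm into a formulation is due to Martin [16]. Discretized linear programs on tree decompositions appear in Bienstock and Muñoz [2]. We use the decompositions and embeddings of [1, 10], and importance sampling in the style of Langberg and Schulman [14]. The lower bound starts from the factorization argument of Yannakakis [20]. It uses an estimate in the spirit of Chan et al. [5], the designs of Nisan and Wigderson [17], and an orthogonality argument related to Sherstov's pattern matrix method [18].

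Section 2 gives the notation, and Section 3 reviews the existing formulations. Section 4 constructs the small relaxations, and Section 5 proves the converse. Section 6 concludes.

## 2. Notation and problem definition

A *network* is a set $V$ of $n$ nodes with a metric $c$. Thus $c$ is symmetric, positive on distinct nodes, and satisfies the triangle inequality. Its *spread* is $\Phi=1+c_{\max}/c_{\min}$, where $c_{\min}$ is the least positive distance.

We call $(V,c)$ a *network of the graph $G$* if $V\subseteq V(G)$ and $c$ is the shortest-path distance for some nonnegative edge lengths. It is *$K_h$-minor-free* if $G$ can be chosen with no $K_h$ minor. It has *doubling dimension* at most $h$ if every ball is covered by $2^h$ balls of half its radius. Planar graphs belong to the first kind, and Euclidean point sets of fixed dimension to the second.

The access, interhub and distribution factors $\gamma,\alpha,\theta$ satisfy $0<\alpha<\min\{\gamma,\theta\}$. They are fixed throughout, and hidden constants may depend on them. Put $\mu=\gamma+\alpha+\theta$. For a vector $u$ and a set $S$, write $u(S)=\sum_{i\in S}u_i$, and let $\mathbf 1_S$ be the incidence vector of $S$.

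### 2.1. Problem definition

The commodities form a set $R\subseteq V\times V$. For $r=(o,d)\in R$ and $\emptyset\ne S\subseteq V$, the costs per unit of demand are
$$C_{rij}=\gamma c_{oi}+\alpha c_{ij}+\theta c_{jd},\qquad g_r(S)=\min_{i,j\in S}C_{rij}.$$
Given setup costs $f\ge0$ and demands $w\ge0$ with $w\ne0$, the MA-HLP is to minimize $f(S)+\sum_r w_rg_r(S)$. We denote its 4-index LP bound by $v_4(f,w)$.

A *relaxation* is a linear system in variables $z\in\mathbb R_+^V$, $\eta\in\mathbb R_+^R$ and any auxiliary variables, such that for every nonempty $S$ some solution has $z=\mathbf 1_S$ and $\eta_r=g_r(S)$ for all $r$. Its coefficients may depend arbitrarily on the network, but not on $f$ or $w$. It has *guarantee* $\rho$ if, for all $f$ and $w$, every solution satisfies
$$f\cdot z+w\cdot\eta\ \ge\ \rho\,v_4(f,w).$$

A *$w$-relaxation* is built for one demand vector $w$. It has a single cost variable $\eta$, and for every nonempty $S$ some solution has $z=\mathbf 1_S$ and $\eta=\sum_rw_rg_r(S)$. It has guarantee $\rho$ if every solution satisfies $f\cdot z+\eta\ge\rho\,v_4(f,w)$ for all $f$.

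The *size* of a system is its total number of variables, constraints and nonzero coefficients. Either kind of relaxation can be appended to an exact mixed-integer formulation by identifying the hub variables and the routing costs. The result is still exact, and its LP bound is at least $\rho\,v_4$.

## 3. Existing formulations for the MA-HLP

### 3.1. The formulation with path variables

Let $Z=\{z\in[0,1]^V:z(V)\ge1\}$. For $z\in Z$ define
$$\hat g_r(z)=\min\Big\{\sum_{i,j}C_{rij}X_{ij}\ :\ X\ge0,\ \ \sum_{i,j}X_{ij}=1,\ \sum_{(i,j):\,k\in\{i,j\}}X_{ij}\le z_k\ \ (k\in V)\Big\}.\tag{1}$$
Then $\hat g_r(\mathbf 1_S)=g_r(S)$, and the LP bound of the formulation of [12, 15] is
$$v_4(f,w)=\min_{z\in Z}\Big\{f\cdot z+\sum_rw_r\hat g_r(z)\Big\}.$$
For $u\in\mathbb R_+^V$ put
$$\lambda_r(u)=\min_{i,j\in V}\{C_{rij}+u(\{i,j\})\}.$$

**Lemma 1.** *A relaxation has guarantee $\rho\ge0$ if and only if all its solutions satisfy*
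$$\eta_r+u\cdot z\ge\rho\,\lambda_r(u)\qquad\text{for all } r\in R,\ u\ge0.\tag{2}$$

**Proof:** Commodities without demand can be discarded when computing $v_4$. So can the bounds $z\le1$, because $f\ge0$. LP duality then gives
$$v_4(f,w)=\max\Big\{\sum_rw_r\lambda_r(u^r)\ :\ u^r\ge0,\ \sum_rw_ru^r\le f\Big\}.$$
Adding the inequalities (2) for the optimal vectors $u^r$, with weights $w_r$, proves the guarantee. Conversely, if $r$ has unit demand and all other demands vanish, then $v_4(u,w)=\lambda_r(u)$. ∎

### 3.2. The supermodular formulation

For an edge $e=ij$ let $F_{re}=\min\{C_{rij},C_{rji}\}$. Let $E^r$ be the set of edges with $F_{re}<\min\{C_{rii},C_{rjj}\}$. Per unit of demand, $FZ$-$S$ consists of the constraints $0\le y_{ij}\le\min\{z_i,z_j\}$ and
$$\eta_r\ge v-\sum_{e\in E^r}(v-F_{re})^+y_e-\sum_{i}(v-C_{rii})^+z_i,\tag{3}$$
where $v$ ranges over the route costs of $r$. In [9], at most one single-hub term per commodity is omitted. This does not affect the next example.

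**Remark 1.** Take the planar graph with unit-length edges $oa_k$, $a_kb_l$ and $b_ld$, for $k,l\in\{1,2\}$. Let $\gamma=\theta=1$ and $\alpha=1/2$, with one commodity $(o,d)$ of unit demand. The setup costs are $3$ at $o$ and $d$, and $1/4$ elsewhere.

A route through $a_k$ and $b_l$ costs $5/2$, and a single-hub route costs $3$. Hence $v_4=\lambda_r(f)=3$, and this value is attained with two hubs.

Now set $z=1/4$ on the four middle nodes, $y=1/4$ on the four edges $a_kb_l$, and $\eta_r=5/2$, with all other variables zero. For $v\le5/2$, the right-hand side of (3) is at most $v$. For $v>5/2$, it is at most $v-(v-5/2)=5/2$. The LP bound of $FZ$-$S$ is therefore at most $11/4<3$. The argument in [9] fails in its Lemma 3: the greedy routing sends flow $1/2$ through nodes with $z_i=1/4$.

## 4. Small relaxations based on potential inequalities

This section proves the following two results.

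**Theorem 1.** *Fix $h$ and $\varepsilon\in(0,1)$. There is a relaxation with guarantee $1-\varepsilon$ and size*

*(a) $(n+|R|)\,n^{o(1)}\log\Phi$, for every $K_h$-minor-free network;*

*(b) $O((n+|R|)\log\Phi)$, for every network of doubling dimension at most $h$.*

**Theorem 2.** *Fix $h$ and $\varepsilon\in(0,1)$. For every demand vector $w$ there is a $w$-relaxation with guarantee $1-\varepsilon$. Its size is $n^{1+o(1)}\log\Phi$ in case (a), and $O(n\log n\log\Phi)$ in case (b).*

In case (a), the factor $n^{o(1)}$ is $\exp(O((\log\log n)^3))$. In case (b), the hidden constant is polynomial in $1/\varepsilon$. We assume below that $\varepsilon$ is small, and it suffices to obtain guarantees of the form $1-O(\varepsilon)$.

**Remark 2.** Small treewidth does not make the integer problem easy. Take a star with unit edges and a prohibitively expensive center, and let $\gamma=\theta=1$. Let the commodities, of unit demand, be the edges of a graph on the leaves with no isolated vertex. Put $f_i=2\deg(i)-\alpha$. A set $S$ of leaves that spans $e(S)$ commodities costs $4|R|-\alpha|S|+2\alpha e(S)$, so the problem contains maximum stable set. For this reason, we apply dynamic programming to dual solutions.

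### 4.1. Potential inequalities

Write $(\kappa_1,\kappa_2,\kappa_3)=(\gamma,\alpha,\theta)$. A *potential* is a triple $\pi=(\pi^1,\pi^2,\pi^3)$ of functions on $V$ such that
$$\pi^1\le\pi^2\le\pi^3,\qquad|\pi^k_x-\pi^k_y|\le\kappa_kc_{xy}\quad(x,y\in V,\ k=1,2,3).$$
This definition involves no commodity. For $r=(o,d)$ let
$$\Psi_r(\pi,z)=\pi^3_d-\pi^1_o-\sum_{i\in V}(\pi^3_i-\pi^1_i)z_i .$$

If $i,j\in S$, the ordering alone gives $(\pi^2_i-\pi^1_i)+(\pi^3_j-\pi^2_j)\le\sum_{k\in S}(\pi^3_k-\pi^1_k)$, also when $i=j$. Hence
$$\Psi_r(\pi,\mathbf 1_S)\le(\pi^1_i-\pi^1_o)+(\pi^2_j-\pi^2_i)+(\pi^3_d-\pi^3_j).\tag{4}$$
For a potential, the right-hand side is at most $C_{rij}$, so the inequalities $\eta_r\ge\Psi_r(\pi,z)$ are valid. By Lemma 1 and the next result, they give the full 4-index bound.

**Proposition 1.** *Let $r\in R$, $u\ge0$ and $\lambda=\lambda_r(u)$. There is a potential $\pi$ with values in $[0,\lambda]$ such that $\Psi_r(\pi,z)\ge\lambda-u\cdot z$ for all $z\ge0$.*

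**Proof:** Define
$$A_x=\gamma c_{ox},\qquad B_x=\lambda-\theta c_{xd},\qquad\varphi_x=\min_i\{A_i+u_i+\alpha c_{ix}\}.$$
Taking $i=x$ shows that $\varphi_x-A_x\le u_x$. Since $\lambda\le C_{rix}+u_i+u_x$ for every $i$, we have $B_x-\varphi_x\le u_x$. Since $\lambda\le C_{rxx}+u_x$, we have $B_x-A_x\le u_x$.

The functions $A,\varphi,B$ are Lipschitz with constants $\gamma,\alpha,\theta$, and $\alpha$ is the smallest of these. Therefore $\pi=(\min\{A,\varphi\},\ \varphi,\ \max\{B,\varphi\})$ is a nonnegative potential. It satisfies $\pi^1_o=0$, $\pi^3_d\ge\lambda$ and
$$\pi^3-\pi^1=\max\{0,\ \varphi-A,\ B-\varphi,\ B-A\}\le u.$$
Truncating all three functions at $\lambda$ preserves these properties. ∎

### 4.2. Reduction to one cost scale

For $\Lambda>0$, a *$\Lambda$-block with error $\varepsilon$* is a relaxation whose solutions satisfy
$$\eta_r+u\cdot z\ge\lambda_r(u)-\varepsilon\Lambda\qquad\text{whenever }u\ge0\text{ and }\lambda_r(u)\le\Lambda.$$

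**Lemma 2.** *Suppose that for every $\Lambda$ there is a $\Lambda$-block with error $\varepsilon$ and size at most $s$. Then there is a relaxation with guarantee $1-2\varepsilon$ and size $O(s\log(\Phi/\varepsilon))$.*

**Proof:** Start with $\Lambda_0=\alpha c_{\min}$, and double it until reaching a value $\Lambda_1\ge\mu c_{\max}/\varepsilon$. Take one block for each of these scales, each with its own auxiliary variables, and add the inequality $z(V)\ge1$. This is a relaxation. We check (2) for $\lambda=\lambda_r(u)>0$.

- If $\Lambda_0\le\lambda\le\Lambda_1$, use the block with $\lambda\le\Lambda<2\lambda$.
- If $\lambda>\Lambda_1$, then $u_i\ge\lambda-C_{rii}\ge(1-\varepsilon)\lambda$ for all $i$. Hence $u\cdot z\ge(1-\varepsilon)\lambda$.
- If $\lambda<\Lambda_0$, put $u'=(\Lambda_0/\lambda)u$. Each $C_{rij}$ is zero or at least $\Lambda_0$, so $\lambda_r(u')\ge\Lambda_0$. The previous cases give $\eta_r+u'\cdot z\ge(1-2\varepsilon)\Lambda_0$. Multiply by $\lambda/\Lambda_0$ and use $\eta_r\ge0$. ∎

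### 4.3. Graphs of small treewidth

Let $H$ be a graph with edge lengths and $V\subseteq V(H)$. We write $c^H$ for its distances, which may be infinite, and $g_r^H$ for the routing costs computed from $c^H$. We say that $H$ *dominates* the network if $c^H\ge c$ on $V$.

**Lemma 3.** *Let $H$ dominate the network and have $n^{O(1)}$ vertices and treewidth at most $\tau$, where $\tau\ge1$. For every $\Lambda>0$ there is a linear system in $z\ge0$, $\zeta\in\mathbb R^R$ and auxiliary variables, of size $(n+|R|)(\varepsilon^{-1}\log n)^{O(\tau)}$, such that:*

*(i) for every nonempty $S$, some solution has $z=\mathbf 1_S$ and $\zeta_r\le\min\{\Lambda,g_r^H(S)\}+\varepsilon\Lambda$ for all $r$;*

*(ii) every solution satisfies $\zeta_r+u\cdot z\ge\lambda_r(u)$ whenever $u\ge0$ and $\lambda_r(u)\le\Lambda$.*

**Proof:** By [3], $H$ has a rooted binary tree decomposition of width at most $3\tau+2$ and depth $D=O(\log n)$. Assign to each $i\in V$ a bag that contains it, called its *home*. Keep only the homes and their ancestors, which leaves at most $n(D+1)$ bags.

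Let $b=\Lambda/\lceil3(2D+1)/\varepsilon\rceil$. A *labeling* assigns values $\pi_x^1,\pi_x^2,\pi_x^3\in\{0,b,2b,\dots,\Lambda\}$ to the vertices of the remaining bags, subject to
$$\pi^1_i\le\pi^2_i\le\pi^3_i\quad(i\in V),\qquad|\pi^k_x-\pi^k_y|\le\kappa_kc^H_{xy}+b\quad(x,y\text{ in a common bag}).$$
Our system will express exactly the condition
$$\zeta_r\ge\max\{\Psi_r(\pi,z):\pi\text{ is a labeling}\}\qquad(r\in R).\tag{5}$$

*The system.* A *state* of a bag is the restriction of a labeling to it. Each bag has at most $Q=(\varepsilon^{-1}\log n)^{O(\tau)}$ states. Labelings correspond to choices of one state per bag in which adjacent bags agree on their common vertices.

Let $\Psi_{rt}(\sigma,z)$ collect the terms of $\Psi_r$ that belong to nodes with home $t$, evaluated in state $\sigma$. It is affine in $z$. For every bag $t$, every state $\sigma$ of $t$, and every choice of states $\sigma_{t'}$ of its children that agree with $\sigma$, impose
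$$m_{rt\sigma}\ge\Psi_{rt}(\sigma,z)+\sum_{t'\text{ child of }t}m_{rt'\sigma_{t'}}.\tag{6}$$
Also impose $\zeta_r\ge m_{rt\sigma}$ for the root $t$ and all its states $\sigma$.

By induction from the leaves, the least solution of (6) gives $m_{rt\sigma}$ the largest total contribution of the subtree of $t$ that is compatible with $\sigma$. This proves (5).

If the subtree of $t$ contains neither the home of $o$ nor that of $d$, its inequalities and their least solution do not depend on $r$. All such commodities can share one copy of the variables and inequalities at $t$. Each commodity then needs private copies at no more than $2(D+1)$ bags. A copy has at most $Q^3$ inequalities, each with $O(\tau)$ terms. This gives the stated size.

*Proof of (i).* Take $x,y\in V$ at finite distance in $H$. The tree path between their homes has at most $2D$ edges. Any path from a vertex in a bag on one side of such an edge to a vertex in a bag on the other side meets the intersection of the two bags that the edge joins.

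Applying this successively splits a shortest $x$–$y$ path into at most $2D+1$ segments, each with both ends in a common remaining bag. Every labeling therefore satisfies
$$|\pi_x^k-\pi_y^k|\le\kappa_kc^H_{xy}+\varepsilon\Lambda/3.$$
By (4), $\Psi_r(\pi,\mathbf 1_S)\le g^H_r(S)+\varepsilon\Lambda$. Also $\Psi_r(\pi,\mathbf 1_S)\le\Lambda$. Take equality in (5).

*Proof of (ii).* Take the potential of Proposition 1. Since $H$ dominates the network, the formula
$$\pi^k_x=\min\Big\{\Lambda,\ \min_{i\in V}\big(\pi_i^k+\kappa_kc^H_{ix}\big)\Big\}$$
extends $\pi^k$ to a $\kappa_k$-Lipschitz function on $H$.

Draw a single $\xi$ uniformly from $[0,1)$, and put $\tilde\pi^k_x=b\lfloor\pi^k_x/b+\xi\rfloor$. Then $\tilde\pi$ is always a labeling, and $\mathbb E\tilde\pi=\pi$. As $\Psi_r$ is linear in $\pi$, (5) gives
$$\zeta_r\ge\mathbb E\,\Psi_r(\tilde\pi,z)=\Psi_r(\pi,z)\ge\lambda_r(u)-u\cdot z.\qquad∎$$

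### 4.4. Minor-free and doubling networks

We use three known results on a $K_h$-minor-free graph $G$ with edge lengths.

- **Terminal reduction** [13, Theorem 2.1]. For any $n$ terminals, $G$ has a minor with $O(n^4)$ vertices and suitable edge lengths that preserves all distances between terminals.
- **Padded partitions** [1, Theorem 4]. There is $\beta=\beta(h)$ such that, for all $\Delta>0$ and $\varepsilon\in(0,1)$, $G$ has a random partition into induced subgraphs of diameter at most $\beta\Delta/\varepsilon$. Any given ball of radius $\Delta$ lies in one part with probability at least $1-\varepsilon$.
- **Additive embeddings** [10, Theorem 1]. Let $G$ have $N$ vertices and diameter $\Delta'$, and let $\varepsilon'\in(0,1)$. Then $G$ embeds into a random graph of polynomial size and treewidth $O_h(\varepsilon'^{-2}(\log\log N)^2)$. No distance decreases, and each distance increases by at most $\varepsilon'\Delta'$ in expectation.

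**Lemma 4.** *For every $K_h$-minor-free network and every $\Delta>0$ there are $T=O(\varepsilon^{-2}\log n)$ dominating graphs $H_1,\dots,H_T$, of polynomial size and treewidth $O_h(\varepsilon^{-4}(\log\log n)^2)$, such that*
$$\frac1T\sum_{t=1}^T\min\{c^{H_t}_{xy},\Delta\}\le c_{xy}+3\varepsilon\Delta\qquad(x,y\in V).$$

**Proof:** Reduce $G$ to $O(n^4)$ vertices and contract its edges of length zero. Draw a padded partition, embed each part with $\varepsilon'=\varepsilon^2/\beta$, and let $H$ be the disjoint union of the resulting graphs. Then $H$ dominates the network.

If $c_{xy}\le\Delta$, a shortest $x$–$y$ path lies in one part with probability at least $1-\varepsilon$. Hence $\mathbb E\min\{c^H_{xy},\Delta\}\le c_{xy}+2\varepsilon\Delta$. For $c_{xy}>\Delta$ this is trivial. Take $\lceil2\varepsilon^{-2}\ln n\rceil$ independent copies of $H$. By Hoeffding's inequality, each pair violates the claim with probability at most $n^{-4}$, so some outcome works for all pairs. ∎

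**Proof of Theorem 1:** By Lemma 2, it suffices to construct a small $\Lambda$-block with error $O(\varepsilon)$. Put $\Delta=\Lambda/\alpha$.

*(a)* Apply Lemma 3 to each graph $H_t$ of Lemma 4, obtaining variables $\zeta_r^t$. Add the inequalities
$$\eta_r\ge\frac1T\sum_t\zeta_r^t-(1+3\mu/\alpha)\,\varepsilon\Lambda.\tag{7}$$
Lemma 3(ii) gives the required error.

To check validity, fix $S$ and let $(i,j)$ attain $g_r(S)$. For every graph $H$,
$$\min\{\Lambda,g_r^H(S)\}\le\gamma\min\{c^H_{oi},\Delta\}+\alpha\min\{c^H_{ij},\Delta\}+\theta\min\{c^H_{jd},\Delta\},$$
because any truncated term is already at least $\Lambda$. The average of the right-hand side over $H_1,\dots,H_T$ is at most $g_r(S)+3\mu\varepsilon\Delta$. The solutions from Lemma 3(i) therefore satisfy (7) with $\eta_r=g_r(S)$.

For fixed $h$ and $\varepsilon$, the size of the block is $(n+|R|)\exp(O((\log\log n)^3))$.

*(b)* Here it is enough to aggregate nodes. Choose a maximal set of centers at mutual distance greater than $\varepsilon\Lambda$, and assign each node to a nearest center. This partitions $V$ into cells of diameter at most $2\varepsilon\Lambda$. Introduce one variable equal to $z(I)$ for each cell $I$.

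For $r=(o,d)$, only $O(1/\varepsilon)^{h}$ cells meet the ball of radius $\Delta$ around $o$. For each ordered pair $I,J$ of these cells, introduce a variable $X_{rIJ}\ge0$ with cost $C_{rIJ}=\min_{i\in I,\,j\in J}C_{rij}$. Impose
$$\sum_{I,J}X_{rIJ}\le1,\qquad\sum_{(I,J):\,I'\in\{I,J\}}X_{rIJ}\le z(I')\quad\text{for each of these cells }I',$$
$$\eta_r\ge\Lambda+\sum_{I,J}(C_{rIJ}-\Lambda)X_{rIJ}.$$
If $g_r(S)\le\Lambda$, both hubs of an optimal route lie in the ball, and we set $X=1$ on their pair of cells. Otherwise we set $X=0$. This proves validity.

Given $u$, choose a node $i_I$ of least $u$-value in each cell $I$. Then
$$\lambda_r(u)\le C_{rIJ}+4\mu\varepsilon\Lambda+u(\{i_I,i_J\}),\qquad u\cdot z\ge\sum_{I,J}X_{rIJ}\,u(\{i_I,i_J\}).$$
Hence $\eta_r+u\cdot z\ge\lambda_r(u)-4\mu\varepsilon\Lambda$ whenever $\lambda_r(u)\le\Lambda$. The block has size $O(n+|R|\varepsilon^{-2h})$. ∎

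### 4.5. Reducing the number of commodities

The next result holds on every network.

**Proposition 2.** *For every $w$ there is a demand vector $\tilde w$ with $O(\varepsilon^{-2}n\log(n/\varepsilon))$ positive entries such that, for all nonempty $S$ and all $f\ge0$,*
$$\sum_r\tilde w_rg_r(S)\le(1+2\varepsilon)\sum_rw_rg_r(S),\qquad v_4(f,\tilde w)\ge(1-3\varepsilon)\,v_4(f,w).$$

**Proof:** Discard the commodities without demand. For $r=(o,d)$ write $c_r=c_{od}$, and put $G_w(z)=\sum_rw_r\hat g_r(z)$. For $z\in Z$ and $v\in V$ let
$$a_v(z)=\min\Big\{\sum_ic_{vi}x_i\ :\ 0\le x\le z,\ x(V)=1\Big\}.$$
We claim that
$$\hat g_r(z)=\gamma a_o(z)+\theta a_d(z)+e_r(z)\qquad\text{with }0\le e_r(z)\le2\theta c_r.\tag{8}$$
Both marginals of a solution of (1) are feasible vectors $x$, so $e_r\ge0$. Routing through single hubs according to the optimal $x$ for $o$ costs at most $\gamma a_o+\theta(a_o+c_r)$. Since $a_o\le a_d+c_r$, this proves (8).

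Put $W=\sum_rw_rc_r$. Since $C_{rij}\ge\alpha c_r$, we have $G_w(z)\ge\alpha W$.

*Sampling.* Let $W_v^+$ and $W_v^-$ be the total demands leaving and entering $v$. There is a probability distribution $q$ on the commodities with
$$q_r\ge\frac13\max\Big\{\frac{w_rc_r}{W},\ \frac{w_r}{nW_o^+},\ \frac{w_r}{nW_d^-}\Big\},$$
because each of the three ratios sums to at most one. If $W=0$, omit the first ratio; all the terms $e_r$ then vanish.

Draw $M$ commodities independently from $q$. Each draw of $r$ adds $w_r/(Mq_r)$ to $\tilde w_r$, so $\mathbb E\tilde w=w$. Let $K=\lceil n/\varepsilon\rceil$, and let $Z'$ consist of the points of $Z$ whose coordinates are multiples of $1/K$.

One draw contributes at most $3nW_v^\pm/M$ to the estimate of $W_v^\pm$. It contributes at most $6\theta W/M$ to the estimate of $\sum_rw_re_r(z)$. Since $|Z'|\le(K+1)^n$, the Chernoff and Hoeffding bounds show that, for some $M=O(\varepsilon^{-2}n\log(n/\varepsilon))$, the following hold together with positive probability:

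- every $W_v^\pm$ is estimated within a factor $1\pm\varepsilon$;
- for every $z\in Z'$, the sum $\sum_rw_re_r(z)$ is estimated within $\varepsilon\alpha W$.

Fix such an outcome. By (8),
$$|G_{\tilde w}(z)-G_w(z)|\le2\varepsilon\,G_w(z)\qquad(z\in Z').\tag{9}$$
This proves the first assertion, since $\mathbf 1_S\in Z'$.

*Rounding.* Let $z$ attain $v_4(f,\tilde w)$. Obtain $z'$ by rounding $z/(1-\varepsilon)$ down to multiples of $1/K$ and truncating at one.

Scale an optimal solution of (1) for $z$ by $1/(1-\varepsilon)$. Deleting at most $1/K$ units of flow per node makes it respect the rounded capacities. At least $1/(1-\varepsilon)-n/K\ge1$ units remain. Delete more until exactly one unit remains, so that no node carries more than one.

It follows that $z'\in Z'$ and $\hat g_r(z')\le\hat g_r(z)/(1-\varepsilon)$ for every $r$. By (9),
$$v_4(f,w)\le f\cdot z'+G_w(z')\le\frac{f\cdot z'+G_{\tilde w}(z')}{1-2\varepsilon}\le\frac{v_4(f,\tilde w)}{(1-\varepsilon)(1-2\varepsilon)}.\qquad∎$$

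**Proof of Theorem 2:** Apply Theorem 1 to the commodities in the support of $\tilde w$, and add the single inequality
$$(1+2\varepsilon)\,\eta\ge\sum_r\tilde w_r\eta_r.$$
The first assertion of Proposition 2 shows that this is a $w$-relaxation. By the second, its guarantee is at least $(1-\varepsilon)(1-3\varepsilon)/(1+2\varepsilon)$. ∎

## 5. Limits of relaxations with few variables

We now show that Theorem 1 does not extend to all networks, and that its part (b) fails for $\varepsilon=0$ when $h$ is large. Put
$$\rho_0=\frac{\mu}{\mu+\min\{\alpha,\ \gamma-\alpha,\ \theta-\alpha\}}.$$
For $\gamma=\theta=1$ and $\alpha=1/2$, this equals $5/6$.

**Theorem 3.** *Fix $\delta>0$ and $\rho\in(\rho_0,1]$, and let $R=V\times V$.*

*(a) There are arbitrarily large networks, with all positive distances in $[1,2]$, on which every relaxation with guarantee $\rho$, $k$ variables and $m$ inequalities satisfies*
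$$(k+1)\ln(2m+2)=\Omega(n^{3-\delta}).$$

*(b) For $\rho=1$, the same bound holds on Euclidean networks of polynomial spread whose dimension depends only on $\delta$.*

Sign constraints count as inequalities, and any number of equations is allowed. In particular, a relaxation with $O(n^2)$ variables that attains the 4-index bound on all networks needs $\exp(\Omega(n^{1-\delta}))$ inequalities.

### 5.1. The networks

Fix an integer $D\ge\max\{2,1/\delta\}$ and a large integer $K$, to be chosen in Lemma 7. Let $q=(D-1)K$, and let $p\ge q$ be a prime.

Put $Y=\{1,\dots,q\}\times\mathbb F_p$. Let $\mathcal P$ consist of the graphs in $Y$ of the polynomials over $\mathbb F_p$ of degree less than $D$. These are $p^D$ sets of size $q$, and any two share fewer than $D$ points. Put $N=p^{D-1}$.

The network has an origin $o_P$ and a destination $d_P$ for each $P\in\mathcal P$. Its other nodes, the *candidates*, are $i_0$, $j_0$ and
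$$i_{\ell sx},\ j_{\ell sx}\qquad(1\le\ell\le N,\ s\in\{-1,1\},\ x\in Y).$$
Thus $n=\Theta(p^D)$. We use only the $p^{2D}$ commodities $r=(o_P,d_{P'})$. A pair of candidates is *good* for $r$ if it has the form $(i_{\ell sx},j_{\ell sy})$ with $x\in P$ and $y\in P'$.

**Lemma 5.** *There are distances and numbers $\lambda>\Gamma>0$ such that, for each of these commodities:*

- *every good pair costs $\lambda-\Gamma$;*
- *the pair $(i_0,j_0)$ costs $\lambda$;*
- *every other pair of candidates, equal or distinct, costs at least $\lambda$.*

*The distances can be chosen in $[1,2]$, with $1-\Gamma/\lambda=\rho_0$. Alternatively, they can be chosen Euclidean, in dimension $4q+7$ and with polynomial spread.*

**Proof:** For the first choice, let $\Gamma=\min\{\alpha,\gamma-\alpha,\theta-\alpha\}$ and $\lambda=\mu+\Gamma$. The following pairs are at distance one:

- $o_P$ and $i_{\ell sx}$, as well as $d_P$ and $j_{\ell sx}$, for $x\in P$;
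- $o_P$ and $i_0$, as well as $d_P$ and $j_0$;
- $i_{\ell sx}$ and $j_{\ell sy}$, for all $x,y$.

Let $c_{i_0j_0}=1+\Gamma/\alpha$, and let all remaining distances be two. Any other route through two distinct candidates has a leg of length two, so it costs at least $\mu+\alpha\ge\lambda$. A route through one candidate costs at least $\gamma+\theta+\min\{\gamma,\theta\}\ge\lambda$.

The second choice uses the classical neighborliness of the moment curve. Identify $Y$ with $\{1,\dots,qp\}$, and define the following unit vectors in $\mathbb R^{2q+2}$:

- $v_x$ has the direction of $(1,x,\dots,x^{2q},0)$;
- $e_P$ has the direction of the coefficient vector of $-\prod_{x\in P}(t-x)^2$, with last coordinate zero;
- $v_0$ is the last coordinate vector.

Then $e_P\cdot v_x\le0$, with equality exactly when $x\in P$ or $x=0$.

Take $2N+1$ equally spaced unit vectors $\omega_{\ell s},\omega_0$ in the plane. Place the nodes at
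$$o_P=(e_P,0,0,0),\qquad i_{\ell sx}=(v_x,0,\omega_{\ell s},0),\qquad i_0=(v_0,0,\omega_0,0),$$
$$d_P=(0,e_P,0,T),\qquad j_{\ell sx}=(0,v_x,\omega_{\ell s},T),\qquad j_0=(0,v_0,\omega_0,T).$$
The good pairs and $(i_0,j_0)$ cost $C_0=(\gamma+\theta)\sqrt3+\alpha\sqrt{2+T^2}$. Choose $T$ so that $\min\{\gamma,\theta\}\,T>C_0$. Then every other pair of candidates costs strictly more.

Now rotate the planar component of $j_0$ slightly. The cost of $(i_0,j_0)$ becomes $\lambda=C_0+\Gamma$, with the same small $\Gamma>0$ for all commodities. By continuity, the remaining pairs that are not good still cost more than $\lambda$. The spread is polynomial because $v_x$ and $e_P$ are normalized integer vectors with entries bounded by $n^{O(1)}$. ∎

Put $\varepsilon_0=(1-\rho)\lambda/\Gamma$. In case (a) we have $0\le\varepsilon_0<1$, and in case (b) we have $\varepsilon_0=0$. In both cases $\varepsilon_0$ is independent of $K$ and $p$.

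### 5.2. Functions spanned by the slacks

Let $\mathcal D$ be the set of triples $(\ell,A,B)$ with $1\le\ell\le N$ and $A,B\subseteq\{-1,1\}\times Y$. Such a triple represents the hub set
$$S=\{i_0,j_0\}\cup\{i_{\ell sx}:(s,x)\in A\}\cup\{j_{\ell sy}:(s,y)\in B\}.$$
The triples with first entry $\ell$ form *part $\ell$* of $\mathcal D$. For functions on $\mathcal D$ we use the inner product
$$\langle F,F'\rangle=\sum_\ell\mathbb E_{A,B}\,F(\ell,A,B)\,F'(\ell,A,B),$$
where $A$ and $B$ are independent and uniform.

Fix a relaxation with guarantee $\rho$, and fix for each $S$ a solution that represents it. The slacks of the $m$ inequalities at these solutions are nonnegative functions $\phi_1,\dots,\phi_m$ on $\mathcal D$. Let $\phi_0=1$. Their span $\mathcal L$ has dimension at most $k+1$.

For $r=(o_P,d_{P'})$ and a triple $(\ell,A,B)$, define
$$a_s=|\{x\in P:(s,x)\in A\}|,\qquad b_s=|\{y\in P':(s,y)\in B\}|.$$
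Let $\chi=1$ if $a_sb_s>0$ for some $s$, and $\chi=0$ otherwise. By Lemma 5, $g_r(S)=\lambda-\Gamma\chi$.

**Lemma 6.** *For each such $r$ there are functions $F_{r1},\dots,F_{rN}\in\mathcal L$ with*
$$\sum_\ell\|F_{r\ell}\|^2\le2N(2q+1)^2\ln(2m+2).\tag{10}$$
*Moreover, on part $\ell$, the function $U=\frac12(a_1+a_{-1}+b_1+b_{-1})-F_{r\ell}$ satisfies*
$$\chi-\varepsilon_0\le U\le\min\{a_1+b_{-1},\ a_{-1}+b_1\}.\tag{11}$$

**Proof:** For $\sigma\in\{-1,1\}^N$, define setup costs $f^\sigma$ as follows. Origins and destinations cost $\lambda$. The nodes $i_{\ell,\sigma_\ell,x}$ with $x\in P$ and the nodes $j_{\ell,-\sigma_\ell,y}$ with $y\in P'$ cost $\Gamma$. All other nodes are free. Every good pair contains a node of cost $\Gamma$, so $\lambda_r(f^\sigma)\ge\lambda$.

By Lemma 1, the affine function $(\eta_r+f^\sigma\cdot z-\rho\lambda)/\Gamma$ is nonnegative on the relaxation. On part $\ell$ of $\mathcal D$ its value is
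$$M_\sigma=a_{\sigma_\ell}+b_{-\sigma_\ell}-\chi+\varepsilon_0\le2q+1.$$
Farkas' lemma gives $M_\sigma=\sum_{t=0}^m\beta_t(\sigma)\phi_t$ on all of $\mathcal D$, with $\beta_t(\sigma)\ge0$. With $\sigma$ uniform, define
$$F_{r\ell}=\sum_t\big|\mathbb E_\sigma[\beta_t(\sigma)\sigma_\ell]\big|\,\phi_t.$$
Then $|\mathbb E_\sigma[M_\sigma\sigma_\ell]|\le F_{r\ell}\le\mathbb E_\sigma M_\sigma$. On part $\ell$ this reads
$$\tfrac12\big|(a_1+b_{-1})-(a_{-1}+b_1)\big|\ \le\ F_{r\ell}\ \le\ \tfrac12(a_1+a_{-1}+b_1+b_{-1})-\chi+\varepsilon_0,$$
which is (11).

To prove (10), fix any point of $\mathcal D$ and any unit vector $\xi\in\mathbb R^N$. Let $X_t=\sum_\ell\pm\xi_\ell\sigma_\ell$, where the $\ell$-th sign is that of $\mathbb E_\sigma[\beta_t(\sigma)\sigma_\ell]$. At the fixed point,
$$\sum_\ell\xi_\ell F_{r\ell}=\mathbb E_\sigma\sum_t\beta_t(\sigma)\phi_tX_t\le(2q+1)\,\mathbb E_\sigma\max_t|X_t|\le(2q+1)\sqrt{2\ln(2m+2)}.$$
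The last step is the standard maximal inequality for variables that satisfy $\mathbb Ee^{xX_t}\le e^{x^2/2}$ for all real $x$.

Since $\xi$ is arbitrary, $\sum_\ell F_{r\ell}^2\le2(2q+1)^2\ln(2m+2)$ at every point. Averaging within each part and summing over the $N$ parts gives (10). ∎

### 5.3. Orthogonal test functions

**Lemma 7.** *If $K$ is large enough in terms of $D$ and $\varepsilon_0$, there are pairwise orthogonal functions $T_{r\ell}$ on $\mathcal D$ such that*
$$|\langle F_{r\ell},T_{r\ell}\rangle|\ge1-\varepsilon_0 .$$
*They all have the same norm $W$, which depends only on $D$ and $K$.*

**Proof:** Let $L_0,\dots,L_{D-1}$ be the Lagrange basis polynomials for the points $0,\dots,D-1$. Define weights $\nu(1)=1$ and $\nu(jK)=-L_j(1/K)$ for $1\le j<D$, with $\nu=0$ elsewhere. Since $L_j(0)=0$ for $j\ge1$, we have $|\nu(jK)|=O_D(1/K)$. By interpolation, every polynomial $\varphi$ of degree less than $D$ satisfies
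$$\sum_a\nu(a)\varphi(a)=L_0(1/K)\,\varphi(0).\tag{12}$$

Say that $A$ has *type* $(s,a)$ with respect to $P$ if $a_s=a$ and $a_{-s}=0$. If $A$ has type $(s,a)$ with $a\ge1$, put
$$\psi_P(A)=\frac{s\,\nu(a)}{\Pr[\text{type }(s,a)]}.$$
Otherwise put $\psi_P(A)=0$. The function $\psi_P$ depends only on the coordinates in $\{-1,1\}\times P$, and its norm depends only on $D$ and $K$. For any function $J$ of $A$,
$$\mathbb E[\psi_PJ]=\sum_{s,a}s\,\nu(a)\,\mathbb E[J\mid\text{type }(s,a)].\tag{13}$$

*Orthogonality.* Let $J=1$, or let $J=\psi_{P''}$ with $P''\ne P$. Among the coordinates in $\{s\}\times P$, the function $J$ depends on fewer than $D$. The probability that $j$ given points lie in a uniform $a$-subset of $P$ is a polynomial of degree $j$ in $a$.

Expanding $J$ multilinearly therefore shows that $\mathbb E[J\mid\text{type }(s,a)]$ is a polynomial in $a$ of degree less than $D$. Its value at $a=0$ does not depend on $s$. By (12), the two signs in (13) cancel, so $\mathbb E[\psi_PJ]=0$.

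For $r=(o_P,d_{P'})$, let $T_{r\ell}$ equal $\psi_P(A)\psi_{P'}(B)$ on part $\ell$ and zero elsewhere. These functions are pairwise orthogonal and have equal norms.

*Correlation.* Since $\psi_P$ and $\psi_{P'}$ have mean zero, $T_{r\ell}$ is orthogonal to every function of $A$ alone or of $B$ alone. Hence
$$-\langle F_{r\ell},T_{r\ell}\rangle=\sum_{s,s',a,b}ss'\,\nu(a)\nu(b)\;\mathbb E\big[U\mid A\text{ has type }(s,a),\ B\text{ has type }(s',b)\big],$$
where the type of $B$ is taken with respect to $P'$.

For $a,b\ge1$, (11) gives $1-\varepsilon_0\le U\le\min\{a,b\}$ when $s=s'$, and $-1\le U\le0$ when $s\ne s'$. The four terms with $a=b=1$ therefore total at least $2(1-\varepsilon_0)$. Each of the $O(D^2)$ other terms has absolute value at most $|\nu(a)\nu(b)|\min\{a,b\}=O_D(1/K)$. The claim follows for large $K$. ∎

**Proof of Theorem 3:** Let $\Pi$ be the orthogonal projection onto $\mathcal L$. Its trace is $\dim\mathcal L\le k+1$, and the functions $T_{r\ell}/W$ are orthonormal. Since $F_{r\ell}\in\mathcal L$, Lemma 7 gives
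$$k+1\ge\sum_{r,\ell}\frac{\|\Pi T_{r\ell}\|^2}{W^2}\ge\frac{(1-\varepsilon_0)^2}{W^2}\sum_{r,\ell}\frac1{\|F_{r\ell}\|^2}.$$
For each $r$, the Cauchy–Schwarz inequality and (10) give
$$\sum_\ell\frac1{\|F_{r\ell}\|^2}\ge\frac{N}{2(2q+1)^2\ln(2m+2)}.$$
There are $p^{2D}$ commodities, and $D$, $K$, $q$ and $W$ do not depend on $p$. Thus
$$(k+1)\ln(2m+2)=\Omega(p^{3D-1})=\Omega(n^{3-1/D}).$$
In case (b) we have $\varepsilon_0=0$, so the dimension $4q+7$ depends only on $\delta$. ∎

**Corollary 1.** *Let $\mathcal G$ be a class of graphs, let $R=V\times V$, and fix $\rho\in(\rho_0,1)$. The following are equivalent.*

*(i) Some complete graph is a minor of no graph in $\mathcal G$.*

*(ii) The networks of $\mathcal G$ have relaxations with guarantee $\rho$ and size $n^{2+o(1)}\log\Phi$.*

*(iii) For some $\delta>0$, the networks of $\mathcal G$ with $\Phi\le3$ have relaxations with guarantee $\rho$, $O(n^{3-\delta})$ variables and polynomially many inequalities.*

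**Proof:** Theorem 1 shows that (i) implies (ii), and (ii) clearly implies (iii).

Suppose that (i) fails, and take any network $(V,c)$. Some graph in $\mathcal G$ contains disjoint, connected, pairwise adjacent vertex sets indexed by $V$. Give length zero to the edges inside a set, length $c_{ij}$ to the edges between sets $i$ and $j$, and length $c_{\max}$ to all other edges. This realizes $(V,c)$ as a network of $\mathcal G$. Theorem 3(a), applied with $\delta/2$, then contradicts (iii). ∎

## 6. Conclusions

For demand-independent relaxations of polynomial size, two indices cannot reproduce the 4-index bound in general. Essentially 2-index size comes within any fixed $\varepsilon$ of that bound exactly on the graph classes that exclude a minor, and it also does so in fixed doubling dimension. On these networks, and for given demands, $n^{1+o(1)}\log\Phi$ additional variables and constraints give an exact formulation this strength.

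The results are asymptotic. The constants in the minor-free construction are large, and we make no claim about its computational performance. We leave open whether the exact bound can be attained with nearly quadratic size on planar graphs or in the Euclidean plane. We also leave open the least size of demand-dependent relaxations on general networks, which Theorem 3 does not address.
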